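# ADMM with Estimated Parameters: Sharp Limits on Rate Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Alternating Direction Method of Multipliers (ADMM) can be run while a constraint parameter is still being estimated. Simulations suggest that it then converges at the slower of two rates: that of the estimator and that of ADMM with the true parameter. We determine how far this holds for fast estimators. For any schedule of nonzero noise levels that decays geometrically or faster, there is a convex problem in two variables on which ADMM with the true parameter converges linearly from every initial point, while ADMM with the estimate almost surely does not. If ADMM with the true parameter satisfies a uniform bound $C\rho^k$, the loss is at most a factor $\exp(O(\sqrt k))$ for an estimator with rate $\rho$, and at most a power of $k$ for a faster geometric rate. Both losses occur almost surely on piecewise quadratic problems with $\rho=1/2$, and the constants in our exponents are asymptotically sharp as $C\to\infty$.

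*Keywords:* Convex optimisation, parameter estimation, linear convergence, lower bounds.

## 1. INTRODUCTION

Running a solver alongside an estimator is attractive if the combination is about as fast as its slower component. In this paper we ask when the rates of the two components determine the rate of the combination.

We consider the problem

$$\min_{x,z}\ \bar f(x)+g(z)\quad\text{subject to}\quad x=z, \tag{1}$$

where $g$ is closed, proper and convex on $\mathbb R^n$, and $\bar f$ is a convex quadratic restricted to $\{x\mid Ax\le b+D\bar p\}$. The parameter $\bar p$ is unknown. At iteration $k$ it is replaced by an estimate $\hat p^k=\bar p+\delta^k$.

Pan and Cannon (2023) call the resulting algorithm ADMM-PU, and the algorithm that knows $\bar p$ ADMM-ref. For summable errors they prove convergence of the objective value, dual variable and primal residual. In their simulations ADMM-PU follows the slower of ADMM-ref and the optimal value $\mathrm{opt}(\hat p^k)$ of the estimated problem. We refer to this behaviour as *rate tracking*.

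Liang et al. (2016) obtain a one-step contraction for inexact iterations under metric subregularity, with a factor that can exceed the actual rate of the exact iteration. Boley (2013) and Liang et al. (2017) identify the actual local rate by linearisation, under non-degeneracy assumptions. If the exact iteration has rate $\rho$ because it contracts by $\rho$ at every step, or because it is locally affine with matrix powers of size $O(\rho^k)$, then errors $O(\beta^k)$ give a solution error $O(\max\{\rho,\beta\}^k)$, with an extra factor $k$ when $\beta=\rho$.

Ahmadi et al. (2016) and Ahmadi and Yazdandoost Hamedani (2025) give upper bounds for other methods that learn and optimise simultaneously. Liu and Hu (2026) give sharp error coefficients in a sublinear bound for Douglas-Rachford splitting. Davis and Yin (2016) show that this splitting can be arbitrarily slow in infinite dimensions, even without errors. Teel and Hespanha (2004) destabilise exponentially stable systems with decaying exponential inputs, which nonexpansiveness rules out for ADMM.

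Our examples are instead fast without errors, and are slowed by independent, symmetric noise that satisfies the hypotheses of Pan and Cannon (2023). We prove three results.

- A uniform bound $C\rho^k$ for ADMM-ref limits the loss to a factor $\exp(O(\sqrt k))$ if $\beta=\rho$, and $k^{O(1)}$ if $\beta<\rho$ (Theorem 1).
- Both factors are attained by explicit piecewise quadratic problems with $\rho=1/2$. On these problems the loss is unbounded however fast the nonzero noise levels decay (Theorem 7).
- Without uniformity, linear convergence can be lost altogether, even though ADMM-ref eventually halves its error at each step from every initial point (Theorem 9).

All the examples use one mechanism. Exact trajectories land on a ray along which convergence is fast. Noise pushes them off it, and they must circle the solution before landing again. This resembles the noise-induced recurrence near heteroclinic cycles studied by Stone and Holmes (1990).

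### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $t_+=\max\{t,0\}$. Superscripts on iterates, $\hat p$, $\delta$ and $f$ are time indices, and superscripts on maps and matrices are powers. Constants in $O(\cdot)$ may depend on the problem, the initial point and the noise realisation. "Almost surely" is abbreviated to a.s.

## 2. PROBLEM FORMULATION

Let $f^k$ be $\bar f$ with $\hat p^k$ in place of $\bar p$. We assume that its domain is non-empty and that (1) has a primal-dual solution. For $\gamma>0$, ADMM-PU is

$$z^k=\mathbf{prox}_{\gamma g}(v^k),\quad u^k=v^k-z^k,\quad x^{k+1}=\mathbf{prox}_{\gamma f^k}(z^k-u^k),\quad v^{k+1}=x^{k+1}+u^k. \tag{2}$$

Its dual variable is $\lambda^k=u^k/\gamma$, and its objective value is $\mathrm{obj}^k=f^{k-1}(x^k)+g(z^k)$.

With $\delta^k=0$, (2) becomes ADMM-ref, $v^{k+1}=\bar Tv^k$, where $\bar T$ is firmly nonexpansive. We measure the error by

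$$d_k=\mathbf{dist}(v^k,\mathbf{Fix}(\bar T)).$$

If the primal-dual solution is unique, then $d_k\le\|z^k-z^*\|+\|u^k-u^*\|\le2d_k$.

We use two published facts. First, $\|v^{k+1}-\bar Tv^k\|\le\bar e\|\delta^k\|$ for a constant $\bar e$ (Pan and Cannon, 2023, Lemma 1). By nonexpansiveness,

$$\|v^k-\bar T^{k-t}v^t\|\le\bar e\sum_{i=t}^{k-1}\|\delta^i\|,\qquad k\ge t. \tag{3}$$

Second, if $\sum_k\|\delta^k\|<\infty$, then $v^k$ converges to a point of $\mathbf{Fix}(\bar T)$ (Eckstein and Bertsekas, 1992).

## 3. ADMM WITH A UNIFORM LINEAR RATE

**Assumption 1.** There are $C>1$, $\rho\in(0,1)$ and $r>0$ such that
$$\mathbf{dist}(\bar T^mv,\mathbf{Fix}(\bar T))\le C\rho^m\,\mathbf{dist}(v,\mathbf{Fix}(\bar T))$$
for all $m\ge0$ and all $v$ within distance $r$ of $\mathbf{Fix}(\bar T)$.

**Theorem 1.** Let Assumption 1 hold and let $\|\delta^k\|=O(\beta^k)$ with $0<\beta<1$.

(i) If $\beta>\rho$, then $d_k=O(\beta^k)$.

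(ii) If $\beta=\rho$, then $d_k=O\big(\rho^k\sqrt k\,\exp\sqrt{2k\ln C\,\ln(1/\rho)}\big)$.

(iii) If $\beta=\rho^\nu$ with $\nu>1$, then $d_k=O\big(\rho^kk^{\ln C/\ln\nu}\big)$.

*Proof.* Choose $k_0\ge1$ such that $d_t\le r$ for $t\ge k_0$. By (3) there is a constant $B$ with

$$d_k\le C\rho^{k-t}d_t+B\beta^t,\qquad k\ge t\ge k_0.$$

Case (i) is the standard robustness argument. Fix $m$ with $C\rho^m\le\beta^m/2$. Then $d_{t+m}/\beta^{t+m}\le\frac12d_t/\beta^t+B\beta^{-m}$, so $d_k/\beta^k$ is bounded.

For the other cases put $W_k=d_k/\rho^k$. For any times $k_0\le k_1\le\cdots$,

$$W_k\le CW_{k_j}+B\beta^{k_j}\rho^{-k_{j+1}},\qquad k_j\le k\le k_{j+1}. \tag{4}$$

In case (ii) take $k_{j+1}=k_j+\lceil j\ln C/\ln(1/\rho)\rceil$. The last term in (4) is at most $BC^j/\rho$, so $W_k=O((j+1)C^j)$. Also $k\ge\frac12j(j-1)\ln C/\ln(1/\rho)$, so $j\le1+\sqrt{2k\ln(1/\rho)/\ln C}$.

In case (iii) take $k_{j+1}=\lceil\nu k_j\rceil$. The last term is at most $B/\rho$, so $W_k=O(C^j)$, while $k\ge\nu^j$. □

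For piecewise linear-quadratic problems, a standard compactness argument supplies the uniformity.

**Corollary 2.** Suppose that $g$ is piecewise linear-quadratic, that $\mathbf{Fix}(\bar T)=\{v^*\}$, and that $\limsup_k\|\bar T^kv-v^*\|^{1/k}\le\rho<1$ for every $v$. If $\|\delta^k\|=O(\beta^k)$ with $0<\beta<1$, then $\limsup_kd_k^{1/k}\le\max\{\rho,\beta\}$.

*Proof.* Proximal operators of convex piecewise linear-quadratic functions are piecewise affine (Rockafellar and Wets, 1998, Proposition 12.30). Hence $\bar T(v^*+w)=v^*+Pw$ for small $w$, with $P$ positively homogeneous and nonexpansive.

Fix $\rho'\in(\rho,1)$. The open sets $\{w\mid\|P^mw\|<(\rho')^m\}$, $m\ge1$, cover the unit sphere, so those with $m\le m_0$ do for some $m_0$. Concatenating such blocks gives $\|P^kw\|\le(\rho')^{k-m_0}\|w\|$. Apply Theorem 1 and let $\rho'\downarrow\rho$. □

## 4. A PROBLEM IN TWO VARIABLES

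Take $n=2$, $\gamma=1$ and $\bar p=0$. Let $f^k$ be the indicator function of $\{x\mid|x_1|\le1,\ x_2=\delta^k\}$, and let

$$g(z)=g_0(z)+\chi(z_2)+z_2,\qquad g_0(z)=\tfrac12\big(z_1+(z_2)_+\big)_+^2+\tfrac12(-z_1-z_2)_+^2. \tag{5}$$

Here $\chi:\mathbb R\to\mathbb R$ is a convex function, chosen later, that vanishes on $(-\infty,0]$. The function $g_0$ is convex because $t\mapsto t_+^2$ is convex and nondecreasing.

Since $g(z_1,0)=z_1^2/2$, the solution is $x^*=z^*=0$ and $\mathrm{obj}^*=0$. The optimality conditions give

$$\mathbf{Fix}(\bar T)=\partial g(0)=\{0\}\times[1,1+\chi'(0+)]. \tag{6}$$

**Assumption 2.** The errors are $\delta^k=\sigma_k\zeta_k$, where the $\sigma_k$ are deterministic and $0<\sigma_{k+1}\le\beta\sigma_k$ for some $\beta\in(0,1)$. The $\zeta_k$ are independent, with a common symmetric density that is positive on $[-1,1]$ and zero elsewhere.

This covers the exponentially convergent Gaussian estimators of Pan and Cannon (2023), once their truncation interval is scaled with the standard deviation. The constraint sets are non-empty and uniformly bounded, and $\sum_k|\delta^k|\le\sigma_0/(1-\beta)$, as their convergence theorem requires.

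Put $v^*=(0,1)$ and $y^k=(\xi_k,\eta_k)=v^k-v^*$. For $y=(\xi,\eta)$ define

$$Fy=(z_1,\eta-z_2),\qquad z=\mathbf{prox}_{g_0+\chi}(y).$$

This is $\bar T$ in shifted coordinates, with the bound $|x_1|\le1$ removed. It is therefore nonexpansive, and $F0=0$. Since $|2z_1-\xi|\le\|y\|$, that bound has no effect when $\|y^k\|\le1$, and then

$$y^{k+1}=Fy^k+(0,\delta^k). \tag{7}$$

For $0<r\le1$, call a time $k$ *$r$-local* if $\|y^k\|+\sum_{i\ge k}\sigma_i\le r$. All later times are then $r$-local, whatever the later noise. Let $\mathcal F_k$ be generated by $\zeta_0,\dots,\zeta_{k-1}$. We shall use Lévy's zero-one law: $\mathbb P(Z\mid\mathcal F_k)\to\mathbf 1_Z$ a.s. for any event $Z$ determined by the noise.

The following four cones cover the plane:

$$\mathcal S=\{|\eta|\le\xi/2\},\quad\mathcal H=\{\eta>\xi/2\},\quad\mathcal K_1=\{2\xi\le\eta\le\xi/2\},\quad\mathcal K_2=\{\eta\le\min(2\xi,-\xi/2)\}.$$

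**Lemma 3.** The points $z$ and $Fy$ are as follows.

| Region | $z$ | $Fy$ |
|---|---|---|
| $\mathcal S$ | $(\xi/2,\ \min(\eta,0))$ | $(\xi/2,\ \eta_+)$ |
| $\mathcal K_1$ | $\frac13(2\xi-\eta,\ 2\eta-\xi)$ | $\frac13(2\xi-\eta,\ \xi+\eta)$ |
| $\mathcal K_2$ | $\frac15(2\xi-\eta,\ 3\eta-\xi)$ | $\frac15(2\xi-\eta,\ \xi+2\eta)$ |
| $\overline{\mathcal H}$ | $((\xi-h)/2,\ h)$ | $((\xi-h)/2,\ \eta-h)$ |

In the last row, $h\ge0$ is the unique solution of $\eta-\xi/2\in\frac32h+\partial\chi(h)$.

*Proof.* We check that $y-z\in\partial(g_0+\chi)(z)$. In the first three rows $z_2\le0$, so $0\in\partial\chi(z_2)$.

We have $g_0(z)\ge\frac12(z_1+z_2)^2$, with equality if $z_2\ge0$ or $z_1\le0$. At those points $(z_1+z_2)(1,1)\in\partial g_0(z)$, which verifies the second and fourth rows.

For $z_1\ge0>z_2$ we have $\nabla g_0(z)=(z_1+m,m)$ with $m=\min(z_1+z_2,0)$. For $z_1\ge0=z_2$ we have $\partial g_0(z)=\{z_1\}\times[0,z_1]$. These verify the other two rows. □

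Define the rescaled map $G=2F$, the ray $\mathcal R=\{(\xi,0)\mid\xi\ge0\}$ and the cone $\mathcal N=\{\eta\le\min(0,\xi/2)\}$. The map $G$ fixes each point of $\mathcal R$. Outside $\mathcal H$ it is positively homogeneous and independent of $\chi$.

**Lemma 4.** If $w\in\mathcal N$, then $G^7w\in\mathcal R$, and for all $m\ge0$,
$$G^mw\in\mathcal N,\qquad\tfrac12\|w\|\le\|G^mw\|\le2\|w\|.$$
For $s\in[\frac12,1]$ we have $G^7(-1,-s)=(\alpha(s),0)$ with $\frac89\le\alpha(s)\le1$.

*Proof.* Lemma 3 gives the following orbit in $\mathcal N$.

| $m$ | $G^m(-1,-s)$ | Region |
|---|---|---|
| 0 | $(-1,-s)$ | $\mathcal K_1$ |
| 1 | $\frac23(s-2,\,-1-s)$ | $\mathcal K_1$ |
| 2 | $\frac43(s-1,\,-1)$ | $\mathcal K_2$ |
| 3 | $\frac8{15}(2s-1,\,s-3)$ | $\mathcal K_2$ |
| 4 | $\frac{16}{75}(3s+1,\,4s-7)$ | $\mathcal K_2$ |
| 5 | $\frac{32}{375}(2s+9,\,11s-13)$ | $\mathcal S$ if $s\ge\frac{17}{24}$, otherwise $\mathcal K_2$ |
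| 6 (if $s<\frac{17}{24}$) | $\frac{64}{1875}(31-7s,\,24s-17)$ | $\mathcal S$ |

On $\mathcal S\cap\mathcal N$ the map $G$ sets the second coordinate to zero. Hence

$$\alpha(s)=\tfrac{32}{375}\max\{2s+9,\ \tfrac25(31-7s)\}\in[\tfrac89,\tfrac{352}{375}].$$

The first three points have norms in $[1,\frac32]$, and the norm does not increase after $m=2$. So all norms on the orbit lie in $[\frac89,\frac32]$.

Finally, $G(-1,-\frac12)=(-1,-1)$. The arcs $s\mapsto G^m(-1,-s)$ therefore join into a path in $\mathcal N\setminus\{0\}$ between the two boundary rays of $\mathcal N$. Every nonzero point of $\mathcal N$ is a positive multiple of a point on this path, and the claims follow by homogeneity. □

## 5. SHARPNESS OF THE BOUNDS

Fix an integer $N\ge6$ and set

$$\varphi=\frac\pi N,\quad\kappa=\tfrac43\cos\varphi,\quad\theta=2-\kappa^2\in(\tfrac29,\tfrac23],\quad\chi(t)=\tfrac12\Big(\frac1\theta-\frac32\Big)t_+^2. \tag{8}$$

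Then $g$ is piecewise quadratic, $\mathbf{Fix}(\bar T)=\{v^*\}$, and $G$ is positively homogeneous. Put

$$\Lambda=\kappa^N\ge(4/3)^{N/2},\qquad\Gamma=\tfrac78\Lambda>2.$$

**Lemma 5.** For $s\in[\frac12,1]$ we have $G^{N+7}(1,s)=(\Lambda\alpha(s),0)$. If $w\notin\mathcal S$, then $G^{N+7}w\in\mathcal R$. For all $w$ and $m\ge0$,

$$\frac{\|w\|}{6N}\le\|G^mw\|\le9N\Lambda\|w\|. \tag{9}$$

In particular, Assumption 1 holds with $r=1$, $\rho=\frac12$ and $C=9N\Lambda$.

*Proof.* On $\overline{\mathcal H}$ we have $h=\theta(\eta-\xi/2)$, so $G$ acts as

$$M=\begin{pmatrix}1+\theta/2&-\theta\\ \theta&2-2\theta\end{pmatrix}.$$

This matrix has determinant $\kappa^2$ and trace $2\kappa\cos\varphi$. The Cayley-Hamilton theorem gives

$$(M/\kappa)^i=\frac{\sin i\varphi}{\sin\varphi}\,\frac M\kappa-\frac{\sin(i-1)\varphi}{\sin\varphi}\,I,\qquad M^N=-\Lambda I. \tag{10}$$

Since $M(1,\frac12)=(1,1)$, the value of $\eta-\xi/2$ at $M^i(1,\frac12)$ is $\kappa^{i-1}\sin(i\varphi)/(2\sin\varphi)$. This is nonnegative for $0\le i\le N$. By convexity $M^i(1,s)\in\overline{\mathcal H}$ for $i<N$. Thus $G^N(1,s)=\Lambda(-1,-s)$, and Lemma 4 gives the first claim.

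The segments $s\mapsto M^i(1,s)$, $0\le i<N$, join into a path meeting every ray of $\mathcal H$. So every point of $\mathcal H$ reaches $\mathcal N$ within $N$ steps, which gives the second claim.

Any orbit of $G$ has at most three phases.

1. While $0<\eta\le\xi/2$, the second coordinate doubles. Over this phase the norm changes by a factor in $[1,\sqrt2]$.
2. At most $N$ steps of $M$ follow. Since $\|M\|\le2$ and $\kappa>1$, (10) gives $\|(M/\kappa)^i\|\le3N$ for $i\le N$. The inverse has the same norm, because the determinant is 1. The factor therefore lies in $[1/(3N),3N\Lambda]$.
3. The orbit then stays in $\mathcal N$, where the factor lies in $[\frac12,2]$.

Multiplying these bounds proves (9). □

The next lemma shows that each circuit of the origin amplifies the rescaled error, even with small perturbations. Put $\varepsilon_0=2^{-N-15}$.

**Lemma 6.** Let $w^{k+1}=Gw^k+(0,e_k)$, and let $w^t\in\mathcal S$ have first coordinate $R>0$. Suppose that the sequence first leaves $\mathcal S$ at time $\tau>t$, and that $|e_k|\le\varepsilon_0R$ for $t\le k<t':=\tau+N+7$. Then $w^{t'}\in\mathcal S$, its first coordinate lies in $[\Gamma R,2\Lambda R]$, and $\|w^k\|\ge2^{-N-7}R$ for $t\le k\le t'$.

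*Proof.* On $\mathcal S$ we have $G(\xi,\eta)=(\xi,2\eta_+)$. So the first coordinate equals $R$ up to time $\tau$, and the second coordinate of $w^\tau$ lies in $(R/2,R+\varepsilon_0R]$. Hence $w^\tau$ is within $\varepsilon_0R$ of $R(1,s)$ for some $s\in[\frac12,1]$.

As $G$ is 2-Lipschitz, for $0\le i\le N+7$ we have

$$\|w^{\tau+i}-RG^i(1,s)\|\le2^{i+1}\varepsilon_0R\le R/128.$$

Lemma 5 now gives the claims about $w^{t'}$, since $(\frac89-\frac78)\Lambda>\frac1{128}$. Also $\|G^i(1,s)\|\ge2^{i-N-7}\Lambda\alpha(s)\ge2^{i-N-6}$, and subtracting $2^{i+1}\varepsilon_0$ gives the norm bound. □

**Theorem 7.** Consider (5) and (8), and let Assumption 2 hold with $\beta=\frac12$. For each initial point, the following hold a.s.

(i) $2^kd_k\to\infty$, however fast $\sigma_k$ decays.

(ii) If $\sigma_k=\sigma_02^{-k}$, then $2^kd_k\ge\exp\big(\sqrt{2k\ln\Gamma\,\ln2}-O(\ln k)\big)$.

(iii) If $\sigma_k=\sigma_02^{-\nu k}$ with $\nu>1$, then $\liminf_k\,2^kd_k/k^{\ln\Gamma/\ln\nu}>0$.

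**Remark 8.** As $N\to\infty$ we have $\ln\Gamma/\ln C\to1$. Hence Theorem 1(ii) and (iii) both become false if $\ln C$ is replaced by $c\ln C$ for any fixed $c<1$. The simplest case is $N=6$, where $\chi=0$. With $\sigma_k=2^{-k}$, the estimator and ADMM-ref both have error $O(2^{-k})$, while a.s. ADMM-PU has $d_k\ge2^{-k+\sqrt{2k}}$ for all large $k$.

*Proof of Theorem 7.* By (6), $y^k\to0$, so all large times are 1-local. Put $w^k=2^ky^k$ and $E_k=2^{k+1}\sigma_k$, and note that $E_k$ is nonincreasing. From a 1-local time onwards, $w^{k+1}=Gw^k+(0,e_k)$ with $e_k=E_k\zeta_k$. Call a 1-local time $t$ *good* if $w^t\in\mathcal S$ and its first coordinate is at least $E_t/\varepsilon_0$.

*Part I (a good time exists a.s.).* Let $k$ be 1-local and put $\varepsilon=\varepsilon_0/(24N)$. For an integer $L$ fixed below, consider the event that

- $|\zeta_k|\ge\frac12$, and $\zeta_k$ has the sign of the second coordinate of $Gw^k$ (positive if that coordinate is zero);
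- $\zeta_i\in[\varepsilon/2,\varepsilon]$ for $k<i\le k+L$.

Its probability given $\mathcal F_k$ is a positive constant. On this event $\|w^{k+1}\|\ge E_k/2$.

If $w^{k+1}\notin\mathcal S$, Lemma 5 shows that $G^{N+7}w^{k+1}$ lies on $\mathcal R$ and has norm at least $E_k/(12N)$. The point $w^{k+N+8}$ is within $2^{N+7}\varepsilon E_k$ of it. In either case, by time $k+N+8$ the sequence visits $\mathcal S$ with first coordinate $R\ge E_k/(24N)$. The remaining perturbations in the window satisfy $0<e_i\le\varepsilon E_k\le\varepsilon_0R$.

If the time $t$ of such a visit is not good, then $e_t>\varepsilon\varepsilon_0R/2$. The second coordinate is at least $e_t$ at time $t+1$, and then at least doubles at each step in $\mathcal S$. So the sequence leaves $\mathcal S$ within $2+\log_2(1/(\varepsilon\varepsilon_0))$ steps, and by Lemma 6 it returns with $R$ at least doubled.

After at most $\lceil\log_2(24N/\varepsilon_0)\rceil$ such circuits we reach a good time. Their total duration is bounded in terms of $N$ alone, and we choose $L$ large enough to contain them. The conditional probability that a good time exists is thus bounded away from zero for all large $k$. By Lévy's law, one exists a.s.

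*Part II (duration of a circuit).* Call $i$ a *kick* if $\zeta_i\ge\frac34$ and $\zeta_{i+1}\ge0$. By the Borel-Cantelli lemma, a.s. the first kick at or after $t$ occurs by time $t+O(\ln t)$. For a kick $i$ and every $k\ge i$,

$$\delta^i+\dots+\delta^k\ge\tfrac34\sigma_i-\sum_{l\ge i+2}\sigma_l\ge\sigma_i/4.$$

Let $t$ be good, let $R$ be the first coordinate of $w^t$, and let $i\ge t$ be the next kick. While $y^l\in\mathcal S$ we have $\eta_{l+1}=(\eta_l)_++\delta^l$. If the sequence stays in $\mathcal S$ from time $t$ through a time $k>i$, it follows that

$$\sigma_i/4\le\eta_k\le2^{-k-1}R.$$

Since also $R\ge E_i=2^{i+1}\sigma_i$, the exit time satisfies

$$\tau\le2+\log_2(R/\sigma_i). \tag{11}$$

Lemma 6 therefore produces good times $t_0<t_1<\cdots$, with first coordinates $R_j$, such that

$$\Gamma R_j\le R_{j+1}\le2\Lambda R_j,\qquad2^kd_k\ge2^{-N-7}R_j\quad(t_j\le k\le t_{j+1}). \tag{12}$$

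This proves (i).

*Part III (counting circuits).* Let $\sigma_k=\sigma_02^{-\nu k}$ with $\nu\ge1$, and put $\ell_j=\log_2R_j$ and $\Delta=\log_2\Gamma$. By (12), $\ell_j$ grows linearly in $j$. By (11),

$$t_{j+1}\le\nu t_j+\ell_j+O(\ln t_j). \tag{13}$$

Let $t_j\le k\le t_{j+1}$ with $j$ large. If $\nu=1$, sum (13) and use $\ell_i\le\ell_j-(j-i)\Delta$ to obtain

$$k\le\frac{(\ell_j+\Delta)^2}{2\Delta}+O(\ell_j\ln k).$$

Hence $\ell_j\ge\sqrt{2\Delta k}-O(\ln k)$, and (12) gives (ii).

If $\nu>1$, (13) first gives $t_j=O((2\nu)^j)$, and hence $t_{j+1}\le\nu t_j+O(j)$. Dividing by $\nu^{j+1}$ and summing gives $t_j=O(\nu^j)$. Thus $j\ge\ln k/\ln\nu-O(1)$, and $R_j\ge\Gamma^jR_0$ gives (iii). □

## 6. LOSS OF LINEAR CONVERGENCE

We now choose $\chi$ so that some circuits take extremely long. An exact trajectory makes at most one circuit, so its asymptotic rate is unaffected.

**Theorem 9.** Fix a noise model satisfying Assumption 2, a positive sequence $\omega_k\to0$ and a positive summable sequence $a_k$. There is a 1-Lipschitz choice of $\chi$ in (5) for which the primal-dual solution is unique and the following hold.

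(i) From every initial point, ADMM-ref satisfies $d_{k+1}=d_k/2$ for all large $k$. Its objective error, dual error and primal residual are $O(2^{-k})$.

(ii) $|\mathrm{opt}(\hat p^k)-\mathrm{obj}^*|=O(\sigma_k)$.

(iii) For each initial point, ADMM-PU a.s. satisfies

$$\limsup_k\frac{\|\lambda^k-\lambda^*\|}{\omega_k}=\limsup_k\frac{|\mathrm{obj}^k-\mathrm{obj}^*|}{a_k}=\limsup_k\frac{\|x^k-z^k\|}{a_k}=\infty.$$

**Remark 10.** For example, with estimation errors bounded by $e^{-k^2}$, the objective error can exceed $1/(k\ln^2k)$ infinitely often, and the dual error can exceed $1/\ln\ln k$ infinitely often. By Theorem 1, such a problem must violate Assumption 1. By Corollary 2, it cannot be piecewise linear-quadratic.

*Proof of Theorem 9.* Let $\mathcal X$ be the set of convex 1-Lipschitz functions that vanish on $(-\infty,0]$. With locally uniform convergence it is a compact metrisable space. Property (ii) holds throughout $\mathcal X$, because

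$$\delta\le\mathrm{opt}(\delta)\le g(0,\delta)\le2|\delta|+\delta^2/2.$$

Put $\mu_k=u_2^k-1=\eta_k-z_2^k$. By (2),

$$\eta_{k+1}=\mu_k+\delta^k,\qquad\mu_{k+1}=\mu_k+\delta^k-z_2^{k+1}. \tag{14}$$

*Part I (a sufficient condition for (i)).* Suppose that

$$\liminf_{t\downarrow0}\chi(t)/t^2=0. \tag{15}$$

Then $\chi'(0+)=0$, so the primal-dual solution is unique. For ADMM-ref we have $y^k\to0$, and eventually $y^{k+1}=Fy^k$. By Lemma 4, the error is eventually halved at each step provided this orbit enters $\mathcal N$. The other bounds in (i) then follow from (2), since proximal operators are nonexpansive and $g$ is locally Lipschitz.

A point outside $\mathcal H\cup\mathcal N$ has $0<\eta\le\xi/2$, so it enters $\mathcal H$ after finitely many steps. Let $y\in\mathcal H$ and $Fy=(\xi',\eta')$. Since $h\le\frac23(\eta-\xi/2)$,

$$\eta'-\xi'=\eta-\xi/2-h/2\ge\tfrac23(\eta-\xi/2)\ge h,\qquad\eta'>\xi'.$$

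If $Fy\notin\mathcal H$, then $\xi'<\eta'\le\xi'/2$, so $Fy\in\mathcal N$. Also $y=(2\xi'+h,\eta'+h)$ and $h\le\sqrt2\|Fy\|$, so $\|y\|\le4\|Fy\|$.

It remains to exclude an orbit that stays in $\mathcal H$. By (15), choose $s_j\downarrow0$ with $\chi(2s_j)=o(s_j^2)$. All subgradients of $\chi$ on $[0,s_j]$ are then $o(s_j)$. For large $j$, the first iterate $y^{k_j}$ of norm at most $s_j$ has norm at least $s_j/4$. From that time onwards $h\le\|y^k\|\le s_j$, so Lemma 3 gives

$$y^{k+1}=M_0y^k+o(s_j),\qquad M_0=\frac13\begin{pmatrix}2&-1\\1&1\end{pmatrix}.$$

A limit point $w\ne0$ of $y^{k_j}/s_j$ therefore has $M_0^iw\in\overline{\mathcal H}$ for all $i\ge0$. Since $M_0^6=-I/27$, all these points lie on the boundary line of $\mathcal H$. This is impossible, because $M_0$ has no real eigenvector.

*Part II (if $\chi'(0+)>0$, then $\lim_k\mu_k>0$ a.s.).* By (6) and (14), $y^k\to(0,\mu_\infty)$, where $\mu_\infty=\lim_k\mu_k\ge0$. Let $r=\chi'(0+)/2$. On the event $\{\mu_\infty=0\}$, all large times are $r$-local. By Lévy's law it suffices to bound $\mathbb P(\mu_\infty>0\mid\mathcal F_k)$ below by a positive constant at each $r$-local time $k$.

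In the ball $\|y\|\le r$, Lemma 3 gives $h=0$. So in this ball $Fy=(\xi/2,\eta)$ on $\mathcal H$, and $z_2\le0$ everywhere. By (14),

$$\mu_\infty\ge\mu_t+\sum_{i\ge t}\delta^i,\qquad t\ge k. \tag{16}$$

The sum is symmetric and has a density. If $\mu_k\ge0$, the required probability is therefore at least $\frac12$.

If $\mu_k<0$, consider the event

$$\zeta_k\le-\tfrac12,\qquad\sum_{l\ge1}\beta^l|\zeta_{k+l}|\le2^{-11}.$$

It is independent of $\mathcal F_k$ and has a probability $q>0$ that does not depend on $k$. On this event $\eta_{k+1}\le-\sigma_k/2$.

The exact orbit of $y^{k+1}$ keeps this second coordinate, and halves its first, until it enters $\mathcal N$. By Lemma 4, seven steps later it lies on $\mathcal R$ with norm at least $2^{-9}\sigma_k$. Call this time $t$. By (7), $y^t$ is within $2^{-11}\sigma_k$ of that point. Hence $y^t\in\mathcal S$ and $\mu_t\ge0$.

The time $t$ is determined by $\mathcal F_{k+1}$, and the event restricts only the moduli of the later noise. By symmetry and (16), $\mathbb P(\mu_\infty>0\mid\mathcal F_k)\ge q/2$.

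*Part III (choice of $\chi$).* For $j\ge1$ let

$$V_j=\{\chi\in\mathcal X\mid\chi(t)<t^2/j\ \text{ for some }t\in(0,1/j)\}.$$

This set is open. It is dense because it contains $\chi(\cdot-\varepsilon)$ for every $\chi\in\mathcal X$ and $\varepsilon>0$.

Put $\Omega_k=\omega_k+\sum_{i\ge k}(a_i+\sigma_i)$, so that $\Omega_k\to0$. Let $Z_j$ be the event that $\mu_k>j\Omega_k$ for some $k\ge j$, and let

$$U_j=\{\chi\in\mathcal X\mid\mathbb P(Z_j)>1-1/j\ \text{ for all }\|v^0\|\le j\}.$$

By strong convexity of the proximal problem, $\mathbf{prox}_g(v)$ is jointly continuous in $(\chi,v)$. So for fixed noise each $\mu_k$ is continuous in $(\chi,v^0)$, and by Fatou's lemma $\mathbb P(Z_j)$ is lower semicontinuous. Since the ball of initial points is compact, $U_j$ is open. By Part II it contains $(1-\varepsilon)\chi+\varepsilon(\cdot)_+$ for every $\chi\in\mathcal X$ and $\varepsilon\in(0,1)$, so it is dense.

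By Baire's theorem we can choose $\chi\in\bigcap_j(U_j\cap V_j)$. It satisfies (15), which gives uniqueness and (i). For any $v^0$, the events $Z_j$ decrease with $j$ and their probabilities tend to 1. Hence

$$\limsup_k\mu_k/\Omega_k=\infty\quad\text{a.s.} \tag{17}$$

Since $\|\lambda^k-\lambda^*\|\ge\mu_k$, this proves the dual claim in (iii). Finally, $\mu_k\to0$ and $x_2^{i+1}=\delta^i$, so (14) gives

$$\mu_k=\sum_{i>k}(z_2^i-x_2^i).$$

Each summand is at most $\|x^i-z^i\|$. By (5) it is also at most $|\mathrm{obj}^i-\mathrm{obj}^*|+\sigma_{i-1}$. If either the residual or the objective error were $O(a_i)$, then $\mu_k/\Omega_k$ would be bounded above, contradicting (17). □

## 7. CONCLUSIONS

For general convex $g$, a fast estimator and a common linear rate for ADMM-ref from every initial point do not guarantee linear convergence of ADMM-PU. A uniform bound for ADMM-ref preserves the geometric rate, up to a factor $\exp(O(\sqrt k))$ when the two rates coincide and a power of $k$ when the estimator is faster. Both factors are necessary, already for piecewise quadratic problems in two variables.

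Several questions remain open. The function $\chi$ in Theorem 9 comes from a category argument and depends on the prescribed sequences, and slow convergence is shown only along a subsequence. We do not know whether a semialgebraic example exists. For the errors considered here the fixed-point residual is always $O(k^{-1/2})$ (Liang et al., 2016, Theorem 1), whereas Theorem 9 rules out only prescribed summable rates for the objective error and primal residual. Finally, the best constants in Theorem 1 for a fixed value of $C$ are not determined.
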